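\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Sharp Bounds on Direct Solutions to a Lexicographic Tropical Optimisation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
The least maximum flow time of a project under precedence constraints is given by a formula of Krivulin, which is a max-plus polynomial of degree one in the objective matrix. We determine how far this direct solution extends when the $n$ activities form priority classes of sizes $s_{1},\ldots,s_{m}$, and the maximum flow times of the classes are minimised lexicographically. For matrices with arbitrary finite entries, the last optimal value is a tropical rational function of degree exactly $D=(1+s_{1})\cdots(1+s_{m-1})$ in the objective matrix. The least nesting depth of a branch-free solution, built from operations with polynomially bounded numbers of arguments and exponents, is $\Theta(1+\log D/\log n)$. If instead the largest flow time is minimised, then the second largest, and so on, the $k$th optimal value has degree exactly $2^{k-1}$. We also find all weights for which the lexicographic optimum always minimises the weighted sum of the criteria, the exact worst-case sensitivity to one time lag, and the largest denominator that integer data can produce. The lower bounds come from explicit projects, one of which is worked out numerically.
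\end{abstract}

\section{Introduction}

Tropical algebra has been applied to scheduling since its early days \cite{CG,Butkovic}. One of its attractions is that it often gives the solution to an optimisation problem as a formula. A basic example is the problem
\begin{equation}
\begin{aligned}
&\text{minimise}&&\bm{x}^{-}\bm{A}\bm{x},\\
&\text{subject to}&&\bm{C}\bm{x}\leq\bm{x},\quad\bm{g}\leq\bm{x},
\end{aligned}
\label{P-one}
\end{equation}
which asks for a schedule of $n$ activities with the least maximum flow time. Krivulin \cite{K} expressed the minimum through traces and roots, and described all optimal schedules by one Kleene star.

The maximum flow time may be determined by a few activities, and an optimal schedule can then keep the others waiting for no reason. There are two standard refinements. One divides the activities into priority classes and minimises the maximum flow time of each class in turn. The other, which we call fair scheduling, minimises the largest flow time, then the second largest, and so on. The result of \cite{K} is well suited to such refinements, because its solution set has the same form as its feasible set. It can thus be applied to its own output, and $m$ classes are handled by $m$ nested applications.

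In this paper, we ask whether this nesting can be replaced by a solution as direct as the original one. We show that it cannot, and we measure the obstruction exactly. For classes of sizes $s_{1},\ldots,s_{m}$, put
\begin{equation}
D_{k}=\prod_{j<k}(1+s_{j}),\qquad k=1,\ldots,m.
\label{E-D}
\end{equation}
The main result states that the $k$th optimal value is a quotient of tropical polynomials of degree at most $D_{k}$ in the entries of $\bm{A}$, and that no quotient of lower degree is valid for all finite data. The formula of \cite{K} is the case $D_{1}=1$. For fair scheduling of individual activities, the exact degree is $2^{k-1}$.

We then find, up to a constant factor, the least nesting depth of a branch-free solution whose operations have polynomially bounded size and exponents. It is $\Theta(1+\log D_{m}/\log n)$. Hence $m$ nested applications of the known formula are optimal in order when every class has at least $n^{\delta}$ members for a fixed $\delta>0$. When every class has one member, a factor of order $\log n$ can be saved, and no more. These bounds concern the form of a solution. They do not restrict the running time, which is polynomial.

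The upper bounds rest on a reduction to a weighted sum with the smallest possible weights. The lower bounds rest on a project in which each class folds the optimal value of the preceding class.

Section~\ref{S-over} reviews related problems and credits the ideas that we use. Section~\ref{S-prel} fixes the notation. Section~\ref{S-lex} states the problem, constructs the extremal projects and gives the reduction to a weighted sum. Section~\ref{S-main} contains the main results, particular cases and a numerical example.

\section{Optimisation problems with several criteria}\label{S-over}

\subsection{Tropical problems}

Problem \eqref{P-one} was extended in \cite{Kdirect,Ktime} to a wider objective function and to upper bounds on $\bm{x}$. The solutions remain direct, and \cite{Ktime} evaluates them in $O(n^{5})$ operations. Pareto frontiers of problems with two criteria are derived in \cite{Kbi,Kbi2}, and a bi-objective problem with two-sided constraints is treated in \cite{HAM}.

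The work closest to ours is \cite{Klex}. There, lexicographic ordering and lexicographic max-ordering problems for pairwise comparisons are solved step by step, with a problem of type \eqref{P-one} at each step. An older procedure of the same kind is the max-balancing of a weighted graph \cite{SS}. These works supply solution procedures. We know of no earlier lower bound on the degree or depth of a direct solution to the lexicographic problem.

\subsection{Related techniques}

A lexicographic linear programme can be replaced by a single programme with rapidly decreasing weights \cite{Sherali}. Ordered weighted sums do the same for lexicographic max-ordering \cite{Kohlberg,Yager}. We use this idea, and determine exactly which weights work for all projects with given class sizes.

Minimal representations of tropical rational functions are studied in \cite{TW}. Lower bounds for tropical computations with roots but without inverses appear in \cite{HS}; our bounds allow inverses. Bounding depth by degree is a classical method in ordinary algebra \cite{Kung}.

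Repeated folding of an interval is a known way to obtain exponentially many linear pieces, both in neural networks \cite{Telgarsky} and in two-player games \cite{FIS,LS}. What we add is an asymmetric fold that can be realised by any prescribed class and that meets the upper bounds with equality. Finally, our upper bound on sensitivity uses the standard subdeterminant argument of linear programming \cite{Schrijver}.

\section{Preliminary definitions and results}\label{S-prel}

\subsection{Matrix algebra}

We work in the semifield $\mathbb{R}_{\max,+}$, where addition $\oplus$ is the maximum, multiplication is the ordinary sum, $\mathbb{0}=-\infty$ and $\mathbb{1}=0$. Expressions that contain products of bold matrices or vectors are tropical. All other formulas use ordinary arithmetic.

A vector is regular if its entries are finite, and then $\bm{x}^{-}$ is the row vector with entries $-x_{i}$. For a matrix of order $n$, we write
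$$
\mathop\mathrm{Tr}(\bm{C})=\mathop\mathrm{tr}\bm{C}\oplus\cdots\oplus\mathop\mathrm{tr}\bm{C}^{n},
\qquad
\bm{C}^{\ast}=\bm{I}\oplus\bm{C}\oplus\cdots\oplus\bm{C}^{n-1}.
$$

\begin{theorem}[{\cite[Theorems 2 and 3]{K}}]\label{T-K}
The constraints of \eqref{P-one} have a regular solution if and only if $\mathop\mathrm{Tr}(\bm{C})\leq\mathbb{1}$, and the regular solutions are then the vectors $\bm{C}^{\ast}\bm{u}$ with regular $\bm{u}\geq\bm{g}$. If, in addition, $\bm{A}$ has spectral radius greater than $\mathbb{0}$, then the minimum in \eqref{P-one} is
\begin{equation}
\theta=\bigoplus_{k=1}^{n}\ \bigoplus_{0\leq i_{1}+\cdots+i_{k}\leq n-k}\mathop\mathrm{tr}\nolimits^{1/k}(\bm{A}\bm{C}^{i_{1}}\cdots\bm{A}\bm{C}^{i_{k}}),
\label{E-theta}
\end{equation}
and it is attained exactly at the vectors $(\theta^{-1}\bm{A}\oplus\bm{C})^{\ast}\bm{u}$ with regular $\bm{u}\geq\bm{g}$.
\end{theorem}

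\subsection{Rational functions and their degree}

We fix a \emph{pattern}, that is, the positions of the finite entries of $\bm{A}$ and $\bm{C}$. Throughout, the diagonal of $\bm{A}$ is assumed to be finite. The pattern is \emph{full} if all entries are finite. The finite entries are called \emph{lags} and are treated as variables subject to $\mathop\mathrm{Tr}(\bm{C})\leq\mathbb{1}$. This condition defines a convex polyhedron with nonempty interior, which is the domain of all functions below.

A \emph{tropical polynomial} is the maximum of finitely many affine functions in which the lags have nonnegative real coefficients. These coefficients are the tropical exponents, so arbitrary roots are allowed. The \emph{degree} of the polynomial is the largest sum of the exponents of the entries of $\bm{A}$ in one term. For example, \eqref{E-theta} has degree one.

A \emph{tropical rational function} is a function $F=P-Q$, where $P$ and $Q$ are tropical polynomials. Its degree $\deg F$ is the infimum of $\max(\deg P,\deg Q)$ over all such representations.

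To describe nested matrix expressions, we define an \emph{$N$-operation}, for $N\geq1$, as a map
$$
(v_{1},\ldots,v_{p})\mapsto\max_{i}\Big(\beta_{i}+\sum_{l=1}^{p}\alpha_{il}v_{l}\Big),
\qquad p\leq N,\quad|\alpha_{il}|\leq N,
$$
with any finite number of terms. An operation with one term is a \emph{monomial}. Inverses and roots are monomials. For matrices of order $q$ with $2q^{2}\leq N$, the finite entries of sums, products and Kleene stars are $N$-operations. So are traces, spectral radii and the whole of formula \eqref{E-theta}.

An \emph{$N$-scheme} is a fixed finite sequence of $N$-operations, each applied to lags or to earlier results. Its \emph{depth} is the length of the longest chain of operations in which each uses the result of the previous one. The total number of operations is not restricted.

\begin{lemma}\label{L-deg}
The following statements hold:
\begin{enumerate}
\item A scalar formula built from lags and constants by tropical addition, multiplication, inversion and roots, with $L$ occurrences of entries of $\bm{A}$, has degree at most $L$.
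\item Every result of an $N$-scheme of depth $h$ has degree at most $(2N^{2})^{h}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v_{l}=P_{l}-Q_{l}$. Inversion exchanges $P_{l}$ and $Q_{l}$, and a root multiplies both by a positive factor not exceeding one. Both $v_{1}+v_{2}$ and
$$
\max(v_{1},v_{2})=\max(P_{1}+Q_{2},P_{2}+Q_{1})-(Q_{1}+Q_{2})
$$
have degree at most $\deg v_{1}+\deg v_{2}$. The first statement follows by induction.

The result of an $N$-operation equals
$$
\max_{i}\Big(\beta_{i}+\sum_{l}\big((N+\alpha_{il})P_{l}+(N-\alpha_{il})Q_{l}\big)\Big)-N\sum_{l}(P_{l}+Q_{l}).
$$
Its degree is at most $2N^{2}$ times the largest degree of an argument, which gives the second statement.
\end{proof}

\section{A lexicographic optimisation problem}\label{S-lex}

\subsection{A project with priority classes}

As in \cite{K}, activity $i$ starts at time $x_{i}$ and finishes at time $y_{i}=\max_{j}(a_{ij}+x_{j})$. Its flow time is $y_{i}-x_{i}$. The start times obey $x_{i}\geq c_{ij}+x_{j}$ and $x_{i}\geq g_{i}$.

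Let the activities be partitioned into classes $1,\ldots,m$ of positive sizes $s_{1},\ldots,s_{m}$. Denote by $\bm{A}_{k}$ the matrix obtained from $\bm{A}$ by setting all rows outside class $k$ to $\mathbb{0}$. The maximum flow time in class $k$ is
$$
f_{k}(\bm{x})=\bm{x}^{-}\bm{A}_{k}\bm{x}.
$$
This function is convex and piecewise linear, and it is bounded below because the diagonal of $\bm{A}$ is finite. The \emph{priority problem} is to find regular vectors that
\begin{equation}
\begin{aligned}
&\text{lexicographically minimise}&&(f_{1}(\bm{x}),\ldots,f_{m}(\bm{x})),\\
&\text{subject to}&&\bm{C}\bm{x}\leq\bm{x},\quad\bm{g}\leq\bm{x}.
\end{aligned}
\label{P-lex}
\end{equation}
Applying Theorem~\ref{T-K} $m$ times shows that the optimal vector $(\theta_{1},\ldots,\theta_{m})$ exists, and that the optimal schedules are
\begin{equation}
\bm{x}=(\theta_{1}^{-1}\bm{A}_{1}\oplus\cdots\oplus\theta_{m}^{-1}\bm{A}_{m}\oplus\bm{C})^{\ast}\bm{u},
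\qquad\bm{u}\geq\bm{g}.
\label{E-x}
\end{equation}

Let $f_{[1]}\geq\cdots\geq f_{[m]}$ be the values $f_{k}$ in sorted order. The \emph{fair problem} is to minimise $(f_{[1]},\ldots,f_{[m]})$ lexicographically under the same constraints. Its optimal vector $(\phi_{1},\ldots,\phi_{m})$ also exists, since the problem amounts to minimising the convex piecewise linear functions $f_{[1]}+\cdots+f_{[k]}$ in turn. Here $\phi_{1}$ is the minimum \eqref{E-theta}, so every fair schedule solves \eqref{P-one}.

Shifting all start times by the same amount does not change the flow times. The optimal values are therefore independent of $\bm{g}$, and from now on we call a regular vector \emph{feasible} if $\bm{C}\bm{x}\leq\bm{x}$.

\subsection{A representation by cycles}

Form a multigraph on the activities with an arc from $i$ to $j$ for each lag $a_{ij}$ and for each lag $c_{ij}$. An arc $a_{ij}$ belongs to the class of $i$, and an arc $c_{ij}$ belongs to no class. For a closed walk $\gamma$, let $w(\gamma)$ be the sum of its lags and $r_{k}(\gamma)$ the number of its arcs of class $k$.

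For a feasible $\bm{x}$, we have $c_{ij}+x_{j}-x_{i}\leq0$, and $a_{ij}+x_{j}-x_{i}\leq f_{k}(\bm{x})$ for $i$ in class $k$. Summing along $\gamma$ gives
\begin{equation}
w(\gamma)\leq\sum_{k}r_{k}(\gamma)f_{k}(\bm{x}).
\label{I-walk}
\end{equation}

\begin{lemma}\label{L-cycle}
Let $J$ be a set of classes and $k\notin J$. Suppose that some feasible vector satisfies $f_{j}(\bm{x})\leq z_{j}$ for all $j\in J$, and let $z_{k}$ be the minimum of $f_{k}$ over such vectors. Then there is a simple cycle $\gamma$, with no arcs of classes outside $J\cup\{k\}$, such that
$$
w(\gamma)=\sum_{j\in J\cup\{k\}}r_{j}(\gamma)z_{j},
\qquad r_{k}(\gamma)\geq1,
\qquad r_{j}(\gamma)\leq s_{j}\quad\text{for all $j$}.
$$
\end{lemma}
\begin{proof}
Apply Theorem~\ref{T-K} with the objective matrix $\bm{A}_{k}$ and the constraint matrix $\bm{C}\oplus\bigoplus_{j\in J}z_{j}^{-1}\bm{A}_{j}$. By \eqref{E-theta}, the required equality holds for a closed walk that uses only the permitted arcs and has $r_{k}\geq1$.

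Split this walk into simple cycles. By \eqref{I-walk} at a minimiser, each cycle satisfies $w\leq\sum_{j}r_{j}z_{j}$. The sum of these inequalities is an equality, so each of them is an equality. We take a cycle with $r_{k}\geq1$. It leaves each activity at most once, whence $r_{j}\leq s_{j}$.
\end{proof}

\subsection{An extremal family of projects}

For given class sizes, define positive numbers by
$$
T_{1}=1,\qquad b_{k}=\frac{T_{k}}{1+s_{k}},\qquad T_{k+1}=s_{k}b_{k},
$$
and functions of $t\in[0,1]$ by
\begin{equation}
\tau_{1}=t,\qquad\tau_{k+1}=\max\{\tau_{k}-b_{k},\ s_{k}(b_{k}-\tau_{k})\}.
\label{E-tau}
\end{equation}

As $\tau_{k}$ runs from $0$ to $T_{k}$, the value $\tau_{k+1}$ falls from $T_{k+1}$ to $0$ with slope $-s_{k}$ and then returns to $T_{k+1}$ with slope $1$. By induction, $\tau_{k}(t)$ has $2^{k-1}$ linear pieces, each of which maps onto $[0,T_{k}]$. Their absolute slopes are the numbers
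\begin{equation}
\prod_{j\in S}s_{j},\qquad S\subseteq\{1,\ldots,k-1\},
\label{E-slopes}
\end{equation}
whose sum is $D_{k}$. Furthermore,
\begin{equation}
\tau_{j}(t)\in\{0,T_{j}\}\quad\text{implies}\quad\tau_{l}(t)=T_{l}\quad\text{for all $l>j$}.
\label{E-peak}
\end{equation}

We now realise these functions in a project. Denote the start times in class $k$ by $x_{k,1},\ldots,x_{k,s_{k}}$, and put
$$
u_{k}=x_{k,1},\qquad h_{k}=x_{k,s_{k}}+b_{k},\qquad H_{k}=\max\{u_{1}+t,h_{1},\ldots,h_{k-1}\}.
$$
The matrix $\bm{A}(t)$ is defined by the finish times
$$
y_{k,1}=\max\{u_{k},H_{k},u_{k+1}\},
\qquad
y_{k,i}=\max\{x_{k,i},x_{k,i-1}+b_{k}\}\quad(i\geq2),
$$
where $u_{m+1}$ is omitted. The matrix $\bm{C}$ is defined by the constraints
$$
u_{k}\geq u_{k+1}-b_{k},\qquad k=1,\ldots,m-1.
$$
All lags lie in $[-1,1]$. Each is a constant, or $t$, or $\max(t,b_{1})$.

\begin{lemma}\label{L-family}
For this project, $\theta_{k}=\tau_{k}(t)$ for all $k$ and all $t\in[0,1]$. If $t\leq b_{1}$, the same holds when $t$ is replaced by $0$ in $H_{2},\ldots,H_{m}$, so that only one lag depends on $t$.
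\end{lemma}
\begin{proof}
We first show by induction that a feasible vector with $f_{j}\leq\tau_{j}$ for all $j<k$ satisfies $H_{k}-u_{k}\geq\tau_{k}$. This is clear for $k=1$. Assume it for $k$, and let also $f_{k}\leq\tau_{k}$. The constraint $u_{k+1}\leq u_{k}+b_{k}$ gives
\begin{equation}
H_{k+1}-u_{k+1}\geq H_{k}-u_{k}-b_{k}\geq\tau_{k}-b_{k}.
\label{I-first}
\end{equation}
The bound $f_{k}\leq\tau_{k}$ gives $u_{k+1}\leq u_{k}+\tau_{k}$ and $x_{k,i}\geq x_{k,i-1}+b_{k}-\tau_{k}$. Therefore
\begin{equation}
H_{k+1}-u_{k+1}\geq h_{k}-u_{k}-\tau_{k}\geq s_{k}(b_{k}-\tau_{k}).
\label{I-second}
\end{equation}
This completes the induction. Since $f_{k}\geq H_{k}-u_{k}$, no feasible vector has values lexicographically smaller than $(\tau_{1},\ldots,\tau_{m})$.

To attain these values, take the feasible schedule
\begin{equation}
u_{1}=0,\quad u_{k+1}=u_{k}+\min(b_{k},\tau_{k}),\quad x_{k,i}=u_{k}+(i-1)(b_{k}-\tau_{k}).
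\label{E-schedule}
\end{equation}
We claim that $H_{k}=u_{k}+\tau_{k}$, which is true for $k=1$. If it holds for $k$, then $h_{k}=H_{k}+s_{k}(b_{k}-\tau_{k})$. When $\tau_{k}\geq b_{k}$, we have $H_{k+1}=H_{k}$ and $u_{k+1}=u_{k}+b_{k}$. When $\tau_{k}\leq b_{k}$, we have $H_{k+1}=h_{k}$ and $u_{k+1}=H_{k}$. In both cases, $H_{k+1}-u_{k+1}=\tau_{k+1}$.

As $\tau_{k}\geq0$ and $u_{k+1}\leq H_{k}$, every activity of class $k$ has flow time $\tau_{k}$. This proves the first statement.

If $t\leq b_{1}$, the step from $k=1$ to $k=2$ needs only \eqref{I-second}, and schedule \eqref{E-schedule} has $h_{1}\geq u_{1}+t\geq u_{1}$. Both parts of the proof thus remain valid after the replacement.
\end{proof}

We shall use three modifications of the project in the first statement.

\emph{The full pattern.} Replace every entry $\mathbb{0}$ of $\bm{A}(t)$ and $\bm{C}$ by $-M$. This can only shrink the feasible set and increase the flow times. The schedules \eqref{E-schedule} are bounded uniformly in $t$, so for a large constant $M$ they stay feasible and keep their flow times. Hence $\theta_{k}=\tau_{k}$ still holds.

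\emph{No constraints.} After that, we may replace $(\bm{A},\bm{C})$ by $(\bm{A}\bm{C}^{\ast},\mathbb{0})$. A feasible vector of the old problem satisfies $\bm{x}=\bm{C}^{\ast}\bm{x}$, and so has the same flow times in the new one. Conversely, for any regular $\bm{x}$, the vector $\bm{C}^{\ast}\bm{x}\geq\bm{x}$ is feasible in the old problem, and its flow times there do not exceed those of $\bm{x}$ in the new one. The optimal values are thus unchanged.

\emph{The fair problem.} In any of these versions, add $2(m-k)$ to all entries of the objective matrix in the rows of class $k$. The optimal values of the priority problem become $\tau_{k}+2(m-k)$, and they decrease with $k$. Sorting a vector in decreasing order cannot make it lexicographically smaller, so
\begin{equation}
\phi_{k}=\tau_{k}(t)+2(m-k).
\label{E-phi}
\end{equation}

In every version, the constraint matrix is constant, and each lag in the objective matrix is a convex function of $t$ with slopes in $[0,1]$.

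\subsection{Reduction to a weighted sum}

For weights $\omega_{1},\ldots,\omega_{m}\geq0$, define
$$
V(\omega)=\min_{\bm{x}}\sum_{k}\omega_{k}f_{k}(\bm{x}),
\qquad
\widehat V(\omega)=\min_{\bm{x}}\sum_{k}\omega_{k}f_{[k]}(\bm{x}),
$$
where $\bm{x}$ runs over the feasible vectors. In $\widehat V$, we always assume that $\omega_{1}\geq\cdots\geq\omega_{m}$. The ordered sum is then the maximum of $\sum_{k}\omega_{k}f_{\pi(k)}$ over all permutations $\pi$, and so is convex in $(f_{1},\ldots,f_{m})$.

\begin{lemma}\label{L-V}
As functions of the lags, $V(\omega)$ and $\widehat V(\omega)$ are tropical polynomials of degree $\omega_{1}+\cdots+\omega_{m}$.
\end{lemma}
\begin{proof}
Each is the finite optimal value of a linear programme in which the lags occur only on the right-hand side. It is therefore convex and piecewise linear, and equals the maximum of the affine functions that represent it on full-dimensional regions.

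Increasing a lag cannot decrease the value, so the lags have nonnegative coefficients in these functions. Adding $\delta$ to all lags of $\bm{A}$ adds $\delta\sum_{k}\omega_{k}$ to the value, which determines the degree of every term.
\end{proof}

\begin{theorem}\label{T-weights}
Let the class sizes be fixed. Then the following statements hold:
\begin{enumerate}
\item The equality $V(\omega)=\sum_{k}\omega_{k}\theta_{k}$ holds for all projects if and only if
\begin{equation}
\omega_{j}\geq s_{j}(\omega_{j+1}+\cdots+\omega_{m}),\qquad j=1,\ldots,m.
\label{I-weights}
\end{equation}
If, moreover, the first $k$ of these inequalities are strict, then every minimiser of the weighted sum has $f_{j}=\theta_{j}$ for $j\leq k$.
\item If all classes have the same size, then $\widehat V(\omega)=\sum_{k}\omega_{k}\phi_{k}$ holds for all projects if and only if \eqref{I-weights} holds.
\end{enumerate}
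\end{theorem}
\begin{proof}
\emph{Sufficiency for the priority problem.} Take a feasible $\bm{x}$, and put $d_{k}=f_{k}(\bm{x})-\theta_{k}$ and $e_{k}=\max(d_{k},0)$. Lemma~\ref{L-cycle} with $J=\{1,\ldots,k-1\}$ and $z_{j}=\theta_{j}$, together with \eqref{I-walk}, gives $\sum_{j\leq k}r_{j}d_{j}\geq0$, where $r_{k}\geq1$ and $r_{j}\leq s_{j}$. It follows that
\begin{equation}
d_{k}\geq e_{k}-\sum_{j<k}s_{j}e_{j}.
\label{I-key}
\end{equation}
Indeed, this is trivial if $d_{k}\geq0$, and otherwise $d_{k}\geq r_{k}d_{k}\geq-\sum_{j<k}s_{j}e_{j}$. Under \eqref{I-weights}, we obtain
\begin{equation}
\sum_{k}\omega_{k}d_{k}\geq\sum_{j}e_{j}\Big(\omega_{j}-s_{j}\sum_{k>j}\omega_{k}\Big)\geq0,
\label{I-sum}
\end{equation}
which proves the equality. If $\bm{x}$ is a minimiser and the first $k$ inequalities are strict, then $e_{1}=\cdots=e_{k}=0$. By \eqref{I-key}, we have $d_{1}=\cdots=d_{k}=0$.

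\emph{Sufficiency for the fair problem.} Let $\bm{x}_{0}$ be a fair schedule and $\bm{x}$ a feasible vector. Put $z_{k}=f_{k}(\bm{x}_{0})$, $d_{k}=f_{k}(\bm{x})-z_{k}$ and $e_{k}=\max(d_{k},0)$. Since the sizes are equal, we may renumber the classes so that the pairs $(z_{k},d_{k})$ are lexicographically nonincreasing.

Fix $k$, and let $J=\{j\ne k:z_{j}\geq z_{k}\}$. We claim that $z_{k}$ is the minimum of $f_{k}$ subject to $f_{j}\leq z_{j}$ for $j\in J$. Otherwise, make a small step from $\bm{x}_{0}$ towards a better vector. By convexity, the step keeps these bounds and makes $f_{k}<z_{k}$, while the remaining values stay below $z_{k}$. The first $|J|$ sorted values do not increase and the next one decreases, which contradicts fairness.

Lemma~\ref{L-cycle} and \eqref{I-walk} now give $r_{k}d_{k}\geq-\sum_{j\in J}s_{j}e_{j}$ with $r_{k}\geq1$. If $d_{k}<0$, then every $j\in J$ with $j>k$ has $z_{j}=z_{k}$ and $d_{j}\leq d_{k}$, so that $e_{j}=0$. Thus \eqref{I-key} and \eqref{I-sum} hold again.

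By our numbering, $\sum_{k}\omega_{k}d_{k}$ is the directional derivative of the ordered sum at the point $(z_{k})$ in the direction $(d_{k})$. The ordered sum is convex, so its value at $\bm{x}$ is at least its value at $\bm{x}_{0}$.

\emph{Necessity.} Take the extremal family, in version \eqref{E-phi} for the fair problem. Extend it to $t\in[-1,1]$ by using $\max(t,0)$ in place of $t$, which keeps the lags convex. If the asserted equality holds, then $\sum_{k}\omega_{k}\tau_{k}(t)$ is convex by Lemma~\ref{L-V}.

Fix $j$. Let $t_{0}=0$ if $j=1$, and let $t_{0}$ be any zero of $\tau_{j}$ otherwise. The slope of $\tau_{j}$ increases at $t_{0}$. For $i<j$, property \eqref{E-peak} shows that $0<\tau_{i}(t_{0})<T_{i}$, so $\tau_{i}$ is affine near $t_{0}$. For $l>j$, it shows that $\tau_{l}(t_{0})=T_{l}>b_{l}$, and then \eqref{E-tau} implies that $\tau_{l}+s_{j}\tau_{j}$ is constant near $t_{0}$.

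Near $t_{0}$, the weighted sum therefore differs by an affine function from
$$
\Big(\omega_{j}-s_{j}\sum_{l>j}\omega_{l}\Big)\tau_{j}(t).
$$
Convexity forces the coefficient to be nonnegative.
\end{proof}

\section{Bounds on direct solutions}\label{S-main}

\subsection{The main result}

We can now write each optimal value as one tropical quotient, and show that the degree of this quotient is the least possible.

\begin{theorem}\label{T-degree}
For any class sizes and any $k\leq m$, the following statements hold:
\begin{enumerate}
\item For every pattern, $\theta_{k}=P-Q$, where $P$ and $Q$ are tropical polynomials of degrees $D_{k}$ and $D_{k}-1$.
\item For the full pattern, $\deg\theta_{k}=D_{k}$. This is also true when all entries of $\bm{A}$ are finite and $\bm{C}=\mathbb{0}$.
\end{enumerate}
If all classes have size $s$, both statements also hold for $\phi_{k}$, with $D_{k}=(1+s)^{k-1}$.
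\end{theorem}
\begin{proof}
Take the weights
$$
\omega_{j}=s_{j}\prod_{j<l<k}(1+s_{l})\quad(j<k),
\qquad\omega_{k}=1,
\qquad\omega_{j}=0\quad(j>k).
$$
Downward induction shows that $\sum_{l>j}\omega_{l}=\prod_{j<l<k}(1+s_{l})$ for $0\leq j<k$. Thus the weights satisfy \eqref{I-weights} and add up to $D_{k}$. Let $\omega'$ be obtained by changing $\omega_{k}$ to $0$, which preserves \eqref{I-weights}. By Theorem~\ref{T-weights},
$$
\theta_{k}=V(\omega)-V(\omega'),
$$
and, for equal sizes, $\phi_{k}=\widehat V(\omega)-\widehat V(\omega')$. Lemma~\ref{L-V} gives the first statement.

For the second, we prove a slightly stronger claim. Let $P$ and $Q$ have degree at most $d$, and let $0\leq\varepsilon<1/2$. Suppose that, along one version of the extremal family, $P-Q$ is within $\varepsilon T_{k}$ of $\tau_{k}(t)$ plus a constant for all $t\in[0,1]$. Then
\begin{equation}
d\geq(1-2\varepsilon)D_{k}.
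\label{I-robust}
\end{equation}

Along the family, $P$ and $Q$ are convex functions of $t$ with slopes in $[0,d]$. Number the linear pieces of $\tau_{k}$ from left to right. Let $\sigma_{i}$ be the absolute slope of piece $i$, and let $p_{i}$ and $q_{i}$ be the mean slopes of $P$ and $Q$ on it. Both sequences $(p_{i})$ and $(q_{i})$ are nondecreasing and lie in $[0,d]$.

On each piece, $\tau_{k}$ changes by $T_{k}$, so $P-Q$ changes by at least $(1-2\varepsilon)T_{k}$ in the same direction. For $k=1$, this gives $d\geq p_{1}\geq1-2\varepsilon$. For $k\geq2$, we have $\tau_{k}(0)=T_{k}$, so the odd pieces fall and the even pieces rise. Consequently,
$$
p_{2i}-p_{2i-1}\geq(p_{2i}-q_{2i})-(p_{2i-1}-q_{2i-1})\geq(1-2\varepsilon)(\sigma_{2i}+\sigma_{2i-1}).
$$
The left-hand sides add up to at most $d$. By \eqref{E-slopes}, the right-hand sides add up to $(1-2\varepsilon)D_{k}$. This proves \eqref{I-robust}, and the case $\varepsilon=0$ completes the proof.
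\end{proof}

For large classes, the lower bound persists even if a constant error is tolerated.

\begin{corollary}
Suppose that $s_{j}\geq m$ for all $j$. There is a pattern for which every tropical rational function that is within $1/11$ of $\theta_{m}$, for all admissible lags in $[-1,1]$, has degree at least $D_{m}/2$.
\end{corollary}
\begin{proof}
Take the pattern of the unmodified family. We have $T_{m}\geq(1+1/m)^{-(m-1)}>1/e>4/11$, so \eqref{I-robust} applies with $\varepsilon=1/4$.
\end{proof}

\subsection{The depth of a direct solution}

The next result shows how much of the nesting can be removed.

\begin{theorem}\label{T-depth}
For $n\geq2$ and any class sizes, the following statements hold:
\begin{enumerate}
\item For the full pattern, every $N$-scheme that computes $\theta_{m}$ has depth at least $\log D_{m}/\log(2N^{2})$. For equal class sizes, the same is true of $\phi_{m}$.
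\item There is an absolute constant $\kappa$ such that, for every pattern, all of $\theta_{1},\ldots,\theta_{m}$ are computed by an $n^{\kappa}$-scheme of depth at most $5(1+\log D_{m}/\log n)$. Its operations are monomials and entries of Kleene stars.
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement follows from Theorem~\ref{T-degree} and Lemma~\ref{L-deg}.

For the second, divide the classes into consecutive groups, closing a group as soon as the product of its numbers $1+s_{j}$ exceeds $n$. There are at most $1+\log D_{m}/\log n$ groups. It suffices to handle one group $p+1,\ldots,q$ in depth five when $\theta_{1},\ldots,\theta_{p}$ are known. For $p\leq k\leq q$, put
$$
R_{k}=\prod_{p<j\leq k}(1+s_{j})\leq n(n+1).
$$

Let $p<k\leq q$, and let $r=(r_{p+1},\ldots,r_{k})$ be an integer vector with $0\leq r_{j}\leq s_{j}$ and $r_{k}\geq1$. Consider the closed walks of length at most $n$ that have no arcs of classes above $k$ and have $r_{j}(\gamma)=r_{j}$ for $p<j\leq k$. Define
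$$
W_{k,r}=\max_{\gamma}\Big(w(\gamma)-\sum_{j\leq p}r_{j}(\gamma)\theta_{j}\Big).
$$
We discard the vectors $r$ for which there is no such walk, which depends only on the pattern.

Each $W_{k,r}$ is the weight of a longest path in an acyclic network of polynomial size. The nodes of this network record the first activity of the walk, its current activity, its length, and its arc counts for the classes of the group. After parallel arcs are subdivided, this weight is an entry of a Kleene star. Hence all $W_{k,r}$ are obtained by one layer of monomials, which gives the arc weights, and one layer of stars.

By \eqref{I-walk} at an optimal schedule and by Lemma~\ref{L-cycle},
$$
\theta_{k}=\max_{r}\frac{1}{r_{k}}\Big(W_{k,r}-\sum_{p<j<k}r_{j}\theta_{j}\Big).
$$
To eliminate the subtractions, define $Q_{k}=\sum_{p<j<k}s_{j}P_{j}$ and $P_{k}=\theta_{k}+Q_{k}$. Then
\begin{equation}
P_{k}=\max_{r}\bigg(\frac{W_{k,r}}{r_{k}}+\sum_{p<j<k}\Big[\Big(s_{j}-\frac{r_{j}}{r_{k}}\Big)P_{j}+\frac{r_{j}}{r_{k}}Q_{j}\Big]\bigg),
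\label{E-P}
\end{equation}
and all coefficients are nonnegative.

Write the maximum in \eqref{E-P} as nested maxima over $r_{k},r_{k-1},\ldots,r_{p+1}$, with $r_{k}$ outermost. Place the bracket with index $j$ directly inside the maximum over $r_{j}$. This bracket then occurs at most $R_{k}/R_{j-1}$ times. After recursive substitution, $P_{k}$ and $Q_{k}$ become formulas whose leaves are numbers $W_{j,r}$ or $0$. Each has at most $L_{k}$ leaves, where
$$
L_{k}=R_{k}+2\sum_{p<j<k}\frac{R_{k}}{R_{j-1}}L_{j}.
$$
Dividing by $R_{k}$ and solving the recurrence, we get
$$
\frac{L_{k}}{R_{k}}=\prod_{p<j<k}(3+2s_{j})\leq R_{k-1}^{3},
$$
so $L_{k}$ is polynomial in $n$.

Next, distribute the nonnegative coefficients down to the leaves. Along a branch, the indices $j$ strictly decrease and each contributes a factor of at most $s_{j}$. Every leaf thus receives a coefficient of at most $R_{q}$. What remains is a formula in $\max$ and $+$. Its value is the weight of a longest path in the series-parallel network with one arc for each leaf, and so is again an entry of a star of polynomial order.

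The third layer computes the scaled leaves, the fourth computes $P_{k}$ and $Q_{k}$, and the fifth computes $\theta_{k}=P_{k}-Q_{k}$.
\end{proof}

Thus, for the full pattern and every sufficiently large fixed $\kappa$, the least depth of an $n^{\kappa}$-scheme for $\theta_{m}$ is $\Theta(1+\log D_{m}/\log n)$.

The same order holds for finding an optimal schedule, whichever one is chosen. Indeed, the matrix in \eqref{E-x} takes two further layers, and $\theta_{m}=\bm{x}^{-}\bm{A}_{m}\bm{x}$ is recovered from any optimal schedule by one operation.

\subsection{Sensitivity and the order of roots}

In \eqref{P-one}, changing one lag by $\delta$ changes the minimum by at most $|\delta|$, and roots of order at most $n$ suffice. These facts are the case $m=1$ of the following result.

\begin{theorem}\label{T-sens}
For any class sizes and any $k\leq m$, the following statements hold:
\begin{enumerate}
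\item If two projects with $\mathop\mathrm{Tr}(\bm{C})\leq\mathbb{1}$ differ only in one lag, by $\delta$, then their values $\theta_{k}$ differ by at most $s_{1}\cdots s_{k-1}|\delta|$.
\item If the lags are integers, then $\theta_{k}$ is rational with denominator at most $s_{1}\cdots s_{k}$.
\end{enumerate}
Each bound is attained for every choice of class sizes.
\end{theorem}
\begin{proof}
Choose weights that vanish beyond index $k$ and satisfy the first $k$ inequalities in \eqref{I-weights} strictly. Minimise $\sum_{l\leq k}\omega_{l}z_{l}$ subject to $x_{i}\geq0$ and $x_{i}-x_{j}\geq c_{ij}$ for all activities, and to
$$
y_{i}-x_{j}\geq a_{ij},\qquad z_{l}+x_{i}-y_{i}\geq0
$$
for $i$ in class $l\leq k$. All variables are bounded below, so there is an optimal vertex. By Theorem~\ref{T-weights}, it has $z_{k}=\theta_{k}$.

Without the columns of the variables $z_{l}$, each row of the constraint matrix has at most one entry $1$, at most one entry $-1$, and no other nonzero entries. Such a matrix is totally unimodular, and remains so when unit columns are appended. The column of $z_{l}$ is a sum of $s_{l}$ unit columns. By multilinearity, a minor is therefore bounded in absolute value by the product of the $s_{l}$ over the columns $z_{l}$ that it uses.

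By Cramer's rule, $z_{k}$ at a vertex is an integer combination of the lags divided by a nonzero integer of absolute value at most $s_{1}\cdots s_{k}$. This proves the second bound.

The coefficients in that combination are minors that omit the column of $z_{k}$. When one lag varies, $\theta_{k}$ thus agrees at each point with one of finitely many affine functions whose absolute slopes are at most $s_{1}\cdots s_{k-1}$. It is continuous and piecewise linear by Theorem~\ref{T-degree}, and the first bound follows.

The first bound is attained by the second project of Lemma~\ref{L-family}. On the interval where $t\leq b_{1}$ and $\tau_{j}\leq b_{j}$ for all $j<k$, the absolute slope of $\tau_{k}$ is $s_{1}\cdots s_{k-1}$.

For the second bound, put $X=x_{1,s_{1}}+1$ and consider the project with
$$
y_{l,1}=\max(x_{l,1},X),\qquad y_{l,i}=\max(x_{l,i},x_{l,i-1})\quad(i\geq2),
$$
and the constraints $x_{l-1,1}\geq x_{l,s_{l}}$ for $l\geq2$. Let $\rho_{0}=1$ and $\rho_{l}=\rho_{l-1}/s_{l}$. The feasible schedule $x_{l,i}=1-i\rho_{l}$ has $X=1$ and $f_{l}=\rho_{l}$ for all $l$.

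Conversely, the $s_{l}$ differences $X-x_{l,1}$ and $x_{l,i-1}-x_{l,i}$ are each at most $f_{l}$, and their sum is $X-x_{l,s_{l}}$. Suppose that this sum is at least $\rho_{l-1}$, as it is for $l=1$. Then $f_{l}\geq\rho_{l}$. Equality forces $X-x_{l,1}=\rho_{l}$, and then the sum for class $l+1$ is at least $\rho_{l}$. By induction, $\theta_{k}=\rho_{k}=1/(s_{1}\cdots s_{k})$.
\end{proof}

\subsection{Particular cases}

First, let every activity form its own class. Theorem~\ref{T-sens} shows that the priority problem is then no more sensitive to a lag than \eqref{P-one}. Nevertheless, it has no short formula.

\begin{corollary}
Let $s_{1}=\cdots=s_{n}=1$ and $\bm{C}=\mathbb{0}$, and let all entries of $\bm{A}$ be finite variables. Every scalar formula for $\theta_{n}$ or $\phi_{n}$ that uses tropical addition, multiplication, inversion and roots contains at least $2^{n-1}$ occurrences of variables. For $\theta_{n}$, there is such a formula with $4^{n-1}$ occurrences.
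\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{T-degree} and Lemma~\ref{L-deg}.

For the upper bound, observe that $\theta_{1}=a_{11}$, which settles the case $n=1$. For $n>1$, this value is attained exactly when $x_{1}\geq\max_{j>1}(a_{1j}+x_{j})-a_{11}$. The other flow times are nondecreasing in $x_{1}$, so we may take equality. This leaves a problem of the same type on the activities $2,\ldots,n$, with the lags
$$
\max(a_{ij},\ a_{i1}+a_{1j}-a_{11}).
$$
Each of the $n-1$ eliminations multiplies the length of an entry by four.
\end{proof}

Next, let all classes have size $s$, so that $n=ms$. The degree of $\theta_{m}$ for the full pattern is $(1+s)^{m-1}$, and the worst-case sensitivity is $s^{m-1}$. For $s=3$, an error in one lag can be magnified $3^{n/3-1}$ times. For $s\geq n^{\delta}$ with a fixed $\delta>0$, the least depth is $\Theta(m)$, which is the order achieved by repeated use of Theorem~\ref{T-K}.

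\subsection{An illustrative example}

Take the classes $\{1,2\}$, $\{3,4\}$ and $\{5\}$, and multiply the lags of the extremal family by $9$. For $0\leq t\leq9$, we have
$$
\bm{A}=
\left(
\begin{array}{ccccc}
t&\mathbb{0}&0&\mathbb{0}&\mathbb{0}\\
3&0&\mathbb{0}&\mathbb{0}&\mathbb{0}\\
t&3&0&\mathbb{0}&0\\
\mathbb{0}&\mathbb{0}&2&0&\mathbb{0}\\
t&3&\mathbb{0}&2&0
\end{array}
\right),
\qquad c_{13}=-3,\quad c_{35}=-2,
$$
and the other entries of $\bm{C}$ are $\mathbb{0}$. Lemma~\ref{L-family} gives $\theta_{1}=t$, $\theta_{2}=\max(t-3,6-2t)$ and
$$
\theta_{3}=
\begin{cases}
4-2t,&0\leq t\leq2,\\
4t-8,&2\leq t\leq3,\\
10-2t,&3\leq t\leq5,\\
t-5,&5\leq t\leq9.
\end{cases}
$$

The slope increases by $6$ at $t=2$ and by $3$ at $t=5$. Any numerator must therefore have degree at least $9=D_{3}$. The weights in the proof of Theorem~\ref{T-degree} are $(6,2,1)$, and they yield
$$
\theta_{3}=\max(16,\ 6t+4,\ 9t-11)-\max(2t+12,\ 8t-6),
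$$
with degrees $9$ and $8$. The largest slope of $\theta_{3}$ is $4=s_{1}s_{2}$.

\section{Conclusions}

The direct solution to problem \eqref{P-one} can be applied to its own output, and we have determined the cost of doing so. In the worst case, each priority class of size $s$ multiplies the degree of the later optimal values by exactly $1+s$, and their sensitivity and denominators by exactly $s$. The degree also determines, up to a constant factor, the least depth of a branch-free solution with operations of polynomial size and exponents.

Several questions remain open. For classes of size one, the shortest scalar formula has been located only between $2^{n-1}$ and $4^{n-1}$. For the fair problem, we have the exact degree for equal class sizes, but only a lower bound on the depth. Finally, the criteria in \cite{Klex} are given by matrices whose rows overlap, and the exact degree in that setting is not settled here.

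\end{document}
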